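# Kernel Bayes Filtering Without Learning the Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider filtering when the latent dynamics are unknown and one training trajectory of length $n$ is available. Given the likelihood, we estimate the posterior mean embedding with error $n^{-1/2}\exp(O(\log n/\log\log n))$, uniformly in time. The state space is arbitrary, and no smoothness, rank or observability condition is imposed. The rate is minimax optimal, including the order of the exponential factor, although the dynamics themselves cannot be estimated at any rate in the same class. The main assumption is a moment of order greater than two for the transition density; at order two, no rate is possible. If the likelihood is also unknown and is $\alpha$-Hölder in a $d$-dimensional observation, the rate is $n^{-\alpha/(2\alpha+d)+o(1)}$, which has the optimal exponent for a single Bayes update. The results rest on a new approximation theorem: the filter is superexponentially close to a signed combination of the filters of short subsequences of the observations.

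## 1 Introduction

Filtering is the task of tracking a hidden Markov state from noisy observations. If the dynamics can be simulated from any state and mix well, a particle filter with $n$ particles has error $O(n^{-1/2})$ at all times (Del Moral and Guionnet, 2001). Often there is no simulator, only a recording of the system.

The *kernel Bayes filter (KBF)* of Fukumizu et al. (2013) addresses this case. It learns the dynamics by kernel regression and incorporates each observation by the *kernel Bayes' rule (KBR)*. Xu et al. (2022) improved the update through importance weighting and proved a rate for one update. That rate is at best $n^{-1/18}$, and iterating their bound divides the exponent by at least nine at each step. This leaves open how accurately a filter can be learned over an unbounded horizon.

The natural approach is to estimate the model and then invoke the stability of the filter. The resulting bound inherits the nonparametric rate for the transition kernel. It deteriorates with the latent dimension and is vacuous without smoothness.

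In the present work, we show that the filter can be learned far more accurately than the dynamics. For a known likelihood, its time-uniform minimax risk is
$$
n^{-1/2}\,e^{\Theta(\omega_n)},\qquad \omega_n=\frac{\log n}{\log\log n}.
$$
Up to a factor $n^{o(1)}$, one recorded trajectory thus achieves the rate of a particle filter with access to the true dynamics. An error in the likelihood enters additively, with the same factor.

Our estimator, the *subsequence-weighted filter*, retains importance weighting and drops the regression on the previous state. Weighting training segments by a long run of observations has exponentially large variance. We therefore delete most of the observations, close up the gaps, and weight by the short subsequences that remain. A convex program with $n^{o(1)}$ variables recombines the results.

Section 2 fixes notation. Section 3 presents the estimator and its rates, Section 4 gives lower bounds, and Section 5 discusses earlier work. All proofs are in Appendix B.

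## 2 Background and preliminaries

**State-space model:** Let $(Z_i)$ be a stationary Markov chain with marginal $P$ on a standard Borel space $\mathcal Z$. Given the states, the observations $X_i\in\mathcal X$ are independent with densities $g(\cdot\,|Z_i)$. The training data are $(X_i,Z_i)_{i=1}^n$, and $\tilde x_1,\tilde x_2,\dots$ is a test sequence. We write $p$ for marginal and conditional densities of observations.

Let $Q$ be the operator on $L^2(P)$ with adjoint $Q^*f(z)=\mathbb E[f(Z_{i+1})\,|\,Z_i=z]$. If the chain has a transition density $q$ with respect to $P$, then $Qu(z')=\int u(z)q(z,z')P(dz)$. We use the notation $(u\otimes v)h=\langle v,h\rangle u$.

**Kernel Bayes filter:** Fix a finite envelope $G(x)\ge\sup_z g(x|z)$. Put $g_j=g(\tilde x_j|\,\cdot)/G(\tilde x_j)\in[0,1]$ and $S_ju=g_j\,Qu$. The density of the filter with respect to $P$ is given by
$$
\pi_0=1,\qquad \pi_j=\frac{S_j\pi_{j-1}}{\lambda_j},\qquad \lambda_j=\langle S_j\pi_{j-1},1\rangle=\frac{p(\tilde x_j|\tilde x_{1:j-1})}{G(\tilde x_j)}.
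$$
Let $\phi$ be a measurable feature map into a separable RKHS, with $\|\phi(z)\|\le1$. The target is the posterior embedding
$$
m_t=\mathbb E[\phi(Z_t)\,|\,X_{1:t}=\tilde x_{1:t}]=\int\phi\,\pi_t\,dP .
$$
The KBF estimates it by a weighted sum of the training features $\phi(Z_i)$. Our estimator has the same form.

**Importance weighting:** For $I=\{i_1<\dots<i_k\}$, let $S_I=S_{i_k}\cdots S_{i_1}$, with $S_\emptyset$ the identity. With $\Phi=(1,\phi)$, define the moment
$$
\mu(I)=(\mu^0(I),\mu^1(I))=\int\Phi\,S_I1\,dP=\mathbb E\Big[\Phi(Z_k)\prod_{l=1}^k g_{i_l}(Z_l)\Big].
$$
The function $S_I1$ is the unnormalized filter that results if $\tilde x_{i_1},\dots,\tilde x_{i_k}$ are observed at *consecutive* times. Given approximations $\hat g_j:\mathcal Z\to[0,1]$ of $g_j$, we estimate $\mu(I)$ by
$$
\hat\mu(I)=\frac1{n-k}\sum_{i=k+1}^n\Phi(Z_i)\prod_{l=1}^k\hat g_{i_l}(Z_{i-k+l}).\tag{1}
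$$
The simplest filter is $\hat\mu^1(I)/\hat\mu^0(I)$, with $I$ the last $k$ indices. Its bias typically decays exponentially in $k$ while its variance grows exponentially. Balancing the two gives an exponent that can be arbitrarily close to zero.

## 3 Subsequence-Weighted Filter

### 3.1 Subsequence Weighting

We represent the unnormalized filter at time $j$ as $\sum_Ic_j(I)S_I1$, using short sets $I$ only. A Bayes update appends an index to every set. We then return to short sets, choosing new coefficients that are not too large and that make nearly the same predictions for every short future subsequence.

> **Algorithm 1** Subsequence-Weighted Filter
>
> **Input:** Moment estimates $\hat\mu$, time $t$, window $W$, length $L$, parameters $\Gamma,\delta$.
>
> 1. Set $s=\max(0,t-W)$. Let $\mathcal I_j$ and $\mathcal J_j$ consist of the subsets of size at most $L$ of $\{s+1,\dots,j\}$ and $\{j+1,\dots,t\}$, respectively.
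> 2. Find $c_j\in\mathbb R^{\mathcal I_j}$, $s\le j\le t$, with $c_s(\emptyset)=1$, satisfying the following constraints. With $y_j=\sum_Ic_j(I)\hat\mu^0(I)$, for all $s<j\le t$ and $J\in\mathcal J_j$,
> $$\|c_j\|_1\le2\Gamma^2y_j,\tag{2}$$
> $$\Big\|\sum_Ic_j(I)\hat\mu(I\cup J)-\sum_Ic_{j-1}(I)\hat\mu(I\cup\{j\}\cup J)\Big\|\le12\Gamma^3\delta\,y_j.\tag{3}$$
> 3. Return $\hat m_t=y_t^{-1}\sum_Ic_t(I)\hat\mu^1(I)$, projected onto the unit ball. Return $0$ if there is no solution or $y_t=0$.

Step 2 is a second-order cone program. Any solution may be used, for example the one of least Euclidean norm.

For $W\asymp\log n$ and $L\asymp\omega_n$, the number of sets involved is at most $(eW/(2L+1))^{2L+1}=n^{o(1)}$. Forming the program then takes $n^{1+o(1)}$ operations for features of fixed dimension, and $n^{2+o(1)}$ through the Gram matrix of a general kernel. Neither cost grows with $t$.

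### 3.2 Convergence Analysis

Fix $\kappa\ge2$ and $\theta>0$. Unless stated otherwise, positive constants $C,c$ depend only on these two numbers.

**Assumption 3.1.** The transition density exists and satisfies $\iint(q^{2+\theta}+q^{-\theta})\,dP\,dP\le\kappa$.

**Assumption 3.2.** The test sequence satisfies $\lambda_j\ge1/\kappa$ for all $j$.

Assumption 3.1 is weaker than the two-sided bound on $q$ that is customary for particle filters, and it covers the latent dynamics in the low-dimensional benchmarks of Xu et al. (2022). Assumption 3.2 excludes outlying observations. It holds for every sequence if $g(x|z)\ge G(x)/\kappa$. Appendix A gives examples.

We begin with the approximation result.

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2. For all $t,L\ge1$, there are coefficients $a(I)$, indexed by the sets $I\subset\{1,\dots,t\}$ with $|I|\le L$, such that*
$$
\sum_I|a(I)|\le C^L,\qquad\Big\|\pi_t-\sum_Ia(I)S_I1\Big\|_{L^2(P)}\le C^LL^{-cL}.
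$$

Keeping the last $L$ observations only gives an error $e^{-cL}$. With signed combinations of subsequences, the error falls below $1/n$ at $L\asymp\omega_n$, when the coefficients are still $n^{o(1)}$. These coefficients depend on the unknown dynamics. The next theorem shows that Algorithm 1 finds adequate ones from data.

**Theorem 3.4.** *Suppose Assumptions 3.1 and 3.2. Let $\hat g_j$ be fixed functions with $\|\hat g_j-g_j\|_{L^1(P)}\le\Delta$ for all $j$. There is a constant $C_0=C_0(\kappa,\theta)$ such that, with*
$$
W=\lceil C_0\log n\rceil,\quad L=\lceil C_0\omega_n\rceil,\quad\Gamma=e^{C_0L},\quad\delta=\Gamma(n^{-1/2}+\Delta),
$$
*we have, for all $n\ge C$,*
$$
\sup_{t\ge1}\ \mathbb E\|\hat m_t-m_t\|\le e^{C\omega_n}\big(n^{-1/2}+\Delta\big).
$$

A known likelihood corresponds to $\Delta=0$. The functions $\hat g_j$ may also come from any learner trained on separate data, such as a neural network on images. The theorem makes no source assumption on a density ratio or a conditional operator, and the algorithm does not use $P$.

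With Gaussian observation noise, a random test sequence eventually violates Assumption 3.2. For such sequences, the exponent $1/2$ is still approached under much weaker conditions. Let $m_t^W$ be the posterior embedding given only $\tilde x_{s+1:t}$.

**Theorem 3.5.** *Suppose that $Q$ is compact, that $\|Q^r-1\otimes1\|<1$ for some $r$, and that $\mathbb E\log(G(X_1)/p(X_1))<\infty$. Let the test sequence be an independent copy of the observation process, and let $\hat g_j=g_j$. Fix any $C_0,\zeta>0$ and set*
$$
W=\lceil C_0\log n\rceil,\quad L=\lceil\chi W\rceil,\quad\Gamma=n^\zeta,\quad\delta=n^{-1/2+\zeta},
$$
*where $\chi=\chi(C_0,\zeta)>0$ is so small that a window has $O(n^\zeta)$ subsets of size at most $2L+1$. Then*
$$
\sup_{t\ge1}\ \mathbb P\big(\|\hat m_t-m_t^W\|>200\,n^{-1/2+8\zeta}\big)\longrightarrow0 .
$$

These parameters do not depend on the model, and no stability of the filter is assumed. Suppose in addition that the filter forgets exponentially, so that $\sup_t\mathbb E\|m_t-m_t^W\|=O(\rho^W)$ for some $\rho<1$. For $C_0\ge1/(2\log(1/\rho))$, Markov's inequality then gives the same rate for $m_t$.

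### 3.3 Learning the Likelihood

We now turn to the fully model-free setting. Let $\mathcal X=\mathbb R^d$, and suppose that every $g(\cdot|z)$ has $\alpha$-Hölder norm, including the supremum norm, at most a constant $G$. We use this constant as the envelope. The dependence on $z$ is merely measurable, so the functions $g_j$ may be impossible to learn. Algorithm 1, however, needs only the moments.

Let $\psi$ be a bounded, compactly supported function with integral one and vanishing moments of orders $1,\dots,\lfloor\alpha\rfloor$. Set $\psi_0=\psi$ and $\psi_r=2^{rd}\psi(2^r\cdot)-2^{(r-1)d}\psi(2^{r-1}\cdot)$ for $r\ge1$. We replace the product in (1) by the sparse-grid weight (Smolyak, 1963)
$$
G^{-k}\sum_{r_1+\dots+r_k\le\bar r}\ \prod_{l=1}^k\psi_{r_l}(\tilde x_{i_l}-X_{i-k+l}),\qquad2^{\bar r}=n^{1/(2\alpha+d)}.\tag{4}
$$

**Theorem 3.6.** *Suppose Assumptions 3.1 and 3.2 and the Hölder condition above. Use the weights (4), take $W,L,\Gamma$ as in Theorem 3.4, and set $\delta=n^{-\alpha/(2\alpha+d)}\exp(\log n/\sqrt{\log\log n})$. Then, uniformly over such models and test sequences,*
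$$
\sup_{t\ge1}\ \mathbb E\|\hat m_t-m_t\|\le n^{-\frac{\alpha}{2\alpha+d}+o(1)}.
$$

## 4 Lower Bounds

Let $\mathcal Z=\{\pm1\}\times[0,1]$, let $P$ be uniform, and let $\phi(y,u)=y$. The observation is $y$ with probability $3/4$ and $-y$ otherwise. Let $\mathcal Q$ be the set of transition densities that preserve $P$ and satisfy $1/2\le q\le3/2$. Assumptions 3.1 and 3.2 hold throughout $\mathcal Q$, for every test sequence, with $\theta=1$ and $\kappa=6$.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for large $n$,*
$$
\inf_{\hat m}\ \sup_{q\in\mathcal Q}\ \sup_{t,\tilde x}\ \mathbb E|\hat m_t-m_t|\ge n^{-1/2}e^{c\omega_n}.
$$
*Over the same class, every estimator of the function $z\mapsto\mathbb E[\phi(Z_2)\,|\,Z_1=z]$ has worst-case expected $L^2(P)$ error at least $1/4$, for every $n$.*

The first statement matches Theorem 3.4. The second concerns the conditional embedding that the KBF estimates in its prediction step. Our rate therefore cannot be obtained by bounding the error of that step.

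The moment of order $2+\theta$ cannot be replaced by a second moment.

**Proposition 4.2.** *Let $\mathcal Z=\mathcal X=\{0,1\}$, $\phi(z)=z$, and $X_i=Z_i$ with probability $4/5$. Over all stationary chains with $q\ge1/2$ and $\iint q^2\,dP\,dP\le5/4$, the minimax value of $\sup_{t,\tilde x}\mathbb E|\hat m_t-m_t|$ is at least $1/3$ for every $n$.*

Finally, for large enough $\kappa$ and $G$, the exponent in Theorem 3.6 is optimal already at $t=1$. This is the classical pointwise lower bound (Stone, 1980), which we recall in Appendix B.6.

## 5 Related Work on Learned Filters

Kanagawa et al. (2016) combine KBR with a simulator of the dynamics. Le Gland and Oudjane (2004) bound the time-uniform filtering error by local approximation errors. De Castro et al. (2017) derive time-uniform statistical guarantees for plug-in filters with finitely many states, from observations alone. Al-Jarrah et al. (2024) learn a transport map on a window of observations and control the truncation through filter stability.

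The simple filter of Section 2 is the analogue of partial-history importance weighting in off-policy evaluation. Hu and Wager (2023) prove that, under mixing and overlap alone, its exponent depends on the constants and is minimax for that problem. Our results show that compactness removes this dependence in filtering.

Describing a state by its predictions is the idea behind observable operator models (Jaeger, 2000) and their spectral and kernel versions (Hsu et al., 2012; Boots et al., 2013). Spectral guarantees depend on a rank and a smallest singular value. Mahajan et al. (2023), Liu and Moitra (2025) and Golowich et al. (2025) express histories as combinations of other histories, and the last two control the coefficients by convex programs. The form of Algorithm 1 is indebted to these works. They assume exact or approximate low rank and can query the model, whereas we observe one passive trajectory.

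For powers of a single compact operator, superexponential approximation is familiar from Krylov methods (Winther, 1980; Moret, 1997). A filter is a product of different, noncommuting operators with unknown normalizations, and we also need small coefficients. Lemma B.3 provides the required result. Its counting step uses the elliptical potential argument from linear bandits (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013). Lemma B.4 follows the weighted-norm method of Hairer and Mattingly (2011). Hiding information in a fine random partition, as in our lower bound, is in the spirit of Robins and Ritov (1997).

## 6 Conclusion

We determined the time-uniform minimax rate for filtering from one recorded trajectory, up to the constant multiplying $\omega_n$. Unknown dynamics cost only a factor $n^{o(1)}$, and the exponent of $n$ depends on neither their smoothness nor the latent dimension.

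The results are asymptotic, and we make no claim about practical performance. The constant $\kappa$ can grow exponentially with the dimension, and $\omega_n/\log n$ decays slowly. Our upper bounds concern Algorithm 1 and do not give a rate for the original KBF recursion. Finding an equally accurate recursive algorithm is a natural next step.

## A Implications of the Assumptions

Let $Z_{i+1}=F(Z_i)+\varepsilon_i$, where $F$ is bounded and measurable and $\varepsilon_i$ is nondegenerate Gaussian noise. This includes the "Rotation" and "Oscillatory" dynamics used by Xu et al. (2022). The stationary law is a mixture of Gaussians with bounded centres, so $|\log q(z,z')|=O(1+|z'|)$. All positive and negative moments of $q$ are therefore finite, and Assumption 3.1 holds.

For a stationary scalar Gaussian autoregression with coefficient $|a|<1$, we have $\iint q^2\,dP\,dP=(1-a^2)^{-1}$. Finiteness of a Gaussian integral is an open condition on its quadratic form, so Assumption 3.1 holds for small $\theta$.

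Assumption 3.1 implies the first two conditions of Theorem 3.5. Indeed, $\|Q\|_{\rm HS}^2\le\kappa$, and Lemma B.4 with $g_j=1$ gives $\|Q^r-1\otimes1\|\to0$. If, in either example, $X_i$ is $Z_i$ plus nondegenerate Gaussian noise, then $G$ can be taken constant and $\log(G/p(x))=O(1+|x|^2)$. This gives the third condition.

## B Proof of Theorems

We use the following published inequality.

**Proposition B.1** (Smale and Zhou, 2007, Lemma 2). *Let $\xi_1,\dots,\xi_N$ be i.i.d. in a separable Hilbert space, with $\|\xi_i\|\le H$ and $\mathbb E\|\xi_i\|^2\le\sigma^2$. With probability at least $1-\eta$, their average is within $2H\log(2/\eta)/N+\sigma\sqrt{2\log(2/\eta)/N}$ of its mean.*

For functions on $\mathcal Z$, $\|\cdot\|$ and $\|\cdot\|_1$ are the $L^2(P)$ and $L^1(P)$ norms. We write $\mathbb B$ for the closed unit ball of $L^2(P)$ and $\operatorname{aco}$ for the symmetric convex hull. Let $M_j$ be multiplication by $g_j/\lambda_j$, and set
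$$
T_j=M_jQ,\qquad T_{j,i}=T_j\cdots T_{i+1},\qquad v_j=T_{j,s}1 .
$$
The set $\mathcal E=\{\langle\Phi(\cdot),h\rangle:\|h\|\le1\}$ contains $1$ and lies in $\sqrt2\,\mathbb B$. Define
$$
\mathcal F_j=\operatorname{aco}\{S_I1:I\in\mathcal I_j\},\qquad\mathcal G_j=\operatorname{aco}\{S_J^*f:J\in\mathcal J_j,\ f\in\mathcal E\}.
$$
Note that $\|S_I\|\le1$ for every $I$.

### B.1 Products of Compact Operators

For an operator $K$, let $B_K(\epsilon)$ be the supremum of the lengths of sequences $f_1,\dots,f_B\in K\mathbb B$ such that
$$
\Big\|f_l-\sum_{i<l}a_if_i\Big\|>\epsilon\quad\text{for all }l\text{ and all }|a_i|\le1.\tag{5}
$$

**Lemma B.2.** *If $K$ is compact, then $B_K(\epsilon)<\infty$. Moreover, $B_K(\epsilon)\le3\|K\|_{\rm HS}^2/\epsilon^2$.*

*Proof.* The $f_l$ are $\epsilon$-separated, which proves the first claim.

For the second, consider the vectors $(f_l/\epsilon,\mathbf e_l)\in L^2(P)\oplus\mathbb R^B$, where $\mathbf e_l$ is the standard basis. The squared distance of the $l$-th vector from the span of its predecessors is
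$$
\min_a\Big\{\epsilon^{-2}\Big\|f_l-\sum_{i<l}a_if_i\Big\|^2+1+\|a\|_2^2\Big\}\ge2 .
$$
Their Gram determinant is thus at least $2^B$. Write $f_l=KY\mathbf e_l$ with $\|Y\|_{\rm HS}\le\sqrt B$, and let $s_i$ be the singular values of $KY$. Since $\log(1+x^2)\le x$ for $x\ge0$,
$$
B\log2\le\sum_i\log(1+s_i^2/\epsilon^2)\le\epsilon^{-1}\sum_is_i\le\epsilon^{-1}\|K\|_{\rm HS}\sqrt B.\qquad\square
$$

Call a family of nonempty symmetric convex sets $\mathcal D_{j,k}$ a *ladder* if it is nondecreasing in both $j\ge0$ and $k\ge0$. In applications, $j$ is time and $k$ is the length of a subsequence.

**Lemma B.3.** *Let $K$ be compact, let $R\ge1$, and let $(\mathcal D_{j,k})$ be a ladder. Suppose that the linear operators $A_1,\dots,A_N$ satisfy*
$$
\|A_j\|\le\tfrac14,\qquad A_j\mathbb B\subset K\mathbb B,\qquad A_j\mathcal D_{j-1,k}\subset R\,\mathcal D_{j,k+1}.
$$
*Then, for all $0<\epsilon\le1/8$, integers $\ell\ge0$, and $u\in\mathcal D_{0,0}\cap\mathbb B$,*
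$$
A_N\cdots A_1u\in2\big(\tfrac34\big)^N\epsilon^{-B_K(\epsilon)}\Big[(8R)^\ell\,\mathcal D_{N,\ell}+(4\epsilon)^\ell\,\mathbb B\Big].
$$

*Proof.* Put $\Theta=2R/\epsilon$, $\mathcal V_{j,k}=\Theta^k\mathcal D_{j,k}$ and $\mathcal U_{j,k}=\mathcal V_{j,k}\cap\mathbb B$. Then
$$
A_j\mathcal V_{j-1,k}\subset\tfrac\epsilon2\mathcal V_{j,k+1},\qquad\mathcal V_{j,k}\subset\Theta^{-1}\mathcal V_{j,k+1}.\tag{6}
$$
Call the pair $(j,k)$ *good* if $A_j\mathcal U_{j-1,k}\subset\frac12\mathcal V_{j,k}+\epsilon\mathbb B$, and *bad* otherwise.

At a good pair, take $f\in\mathcal U_{j-1,k}$ and write $A_jf=f'+e$ accordingly. Then $\|f'\|\le\frac14+\epsilon\le\frac12$. By (6), $e\in(\frac\epsilon2+\frac1{2\Theta})\mathcal V_{j,k+1}\subset\epsilon\mathcal V_{j,k+1}$. At a bad pair, we still have $A_jf\in\mathcal U_{j,k+1}$. Hence
$$
A_j\mathcal U_{j-1,k}\subset\tfrac12\mathcal U_{j,k}+\epsilon_{j,k}\,\mathcal U_{j,k+1},\tag{7}
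$$
where $\epsilon_{j,k}$ equals $\epsilon$ at good pairs and $1$ at bad pairs.

Let $(j_1,k_1),\dots,(j_B,k_B)$ be bad pairs that increase strictly in both coordinates. Choose $f_l\in A_{j_l}\mathcal U_{j_l-1,k_l}$ outside $\frac12\mathcal V_{j_l,k_l}+\epsilon\mathbb B$. For $i<l$, (6) gives
$$
f_i\in\tfrac\epsilon2\,\Theta^{-(l-i-1)}\mathcal V_{j_l,k_l}.
$$
These scalars sum over $i<l$ to at most $1/2$. Therefore $\sum_{i<l}a_if_i\in\frac12\mathcal V_{j_l,k_l}$ whenever $|a_i|\le1$. Thus (5) holds, and $B\le B_K(\epsilon)$.

Now iterate (7). This expresses $A_N\cdots A_1u$ as a sum over paths that start at level $0$ and, at each time, either stay or move up one level. The upward moves of a path occur at strictly increasing pairs, so at most $B_K(\epsilon)$ of them are bad. A path ending at level $k$ therefore contributes an element of $2^{-(N-k)}\epsilon^{k-B_K(\epsilon)}\mathcal U_{N,k}$.

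There are $\binom Nk$ such paths, and $\binom Nk2^{-(N-k)}4^{-k}\le(3/4)^N$ by the binomial theorem. Consequently
$$
A_N\cdots A_1u\in\big(\tfrac34\big)^N\epsilon^{-B_K(\epsilon)}\sum_{k=0}^N(4\epsilon)^k\,\mathcal U_{N,k}.
$$
For $k\le\ell$, use $(4\epsilon)^k\mathcal U_{N,k}\subset(8R)^k\mathcal D_{N,\ell}$. For $k>\ell$, use $\mathcal U_{N,k}\subset\mathbb B$. Summing the two geometric series completes the proof. $\square$

We will apply this lemma to blocks of two products $U_N\cdots U_1$.

**Forward product.** For $s<j\le t$, let $N=j-1-s$ and $U_r=QM_{s+r}$, and set
$$
\mathcal D_{r,k}=\operatorname{aco}\{QS_I1:I\subset\{s+1,\dots,s+r\},\ |I|\le k\}.
$$
Then $v_j=M_jU_N\cdots U_11$ and $M_j\mathcal D_{N,L-1}\subset\lambda_j^{-1}\mathcal F_j$.

**Backward product.** For $s\le i\le j\le t$, let $N=j-i$ and $U_r=Q^*M_{j+1-r}$, and set
$$
\mathcal D_{r,k}=\operatorname{aco}\{S_J^*f:J\subset\{j+1-r,\dots,j\},\ |J|\le k,\ f\in\mathcal E\}.
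$$
Then $T_{j,i}^*=U_N\cdots U_1$ and $\mathcal D_{N,L}\subset\mathcal G_i$.

In both cases, let $K_0\in\{Q,Q^*\}$ be the left factor of $U_r$, and let $\lambda$ be the normalizer appearing in $U_r$. Then
$$
1\in\mathcal D_{r,k}\subset\sqrt2\,\mathbb B,\qquad U_r\mathbb B\subset\lambda^{-1}K_0\mathbb B,\qquad U_r\mathcal D_{r-1,k}\subset\lambda^{-1}\mathcal D_{r,k+1}.\tag{8}
$$

### B.2 Proof of Theorem 3.3

Fix $t$, and define $\beta_t=1$ and $\beta_{j-1}=T_j^*\beta_j$. These functions are nonnegative and satisfy $\langle\pi_j,\beta_j\rangle=1$.

**Lemma B.4.** *Under Assumptions 3.1 and 3.2, there is $\rho=\rho(\kappa,\theta)<1$ such that, for $0\le i\le j\le t$,*
$$
\|\pi_j\|,\|\beta_j\|\le C,\qquad\|\beta_j\|_1\ge c,\qquad\|T_{j,i}-\pi_j\otimes\beta_i\|\le C\rho^{j-i}.
$$

*Proof.* For each $\eta>0$, Assumption 3.1 gives a constant $C_\eta$ such that $(q-C_\eta)_+$ and $\mathbf 1\{q<1/C_\eta\}$ have $L^2(P\otimes P)$ norm at most $\eta$. Hence
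$$
\|Qu\|,\ \|Q^*u\|\le C_\eta\|u\|_1+\eta\|u\|.\tag{9}
$$
Let $Q_\eta$ have kernel $\mathbf 1\{q\ge1/C_\eta\}$. Then $C_\eta Q-Q_\eta$ has a nonnegative kernel and $\|Q_\eta-1\otimes1\|\le\eta$. So, for $u,h\ge0$,
$$
\|u\|_1\|h\|_1\le C_\eta\langle Qu,h\rangle+\eta\|u\|\|h\|.\tag{10}
$$
Each use below takes a suitably small $\eta$ that depends only on $\kappa$ and $\theta$.

*Norm bounds.* By (9) and $\|M_j\|\le\kappa$,
$$
\|T_ju\|\le\tfrac12\|u\|+C\|u\|_1.\tag{11}
$$
Since $\|\pi_j\|_1=1$, this gives $\|\pi_j\|\le C$.

Put $h_j=M_j\beta_j$, so that $\beta_{j-1}=Q^*h_j$ and $\langle Q\pi_{j-1},h_j\rangle=1$. By (9), $\|\beta_{j-1}\|\le\frac12\|\beta_j\|+C\|h_j\|_1$. By (10), $\|h_j\|_1\le C_\eta+C\eta\|\beta_j\|$. Together these give $\|\beta_{j-1}\|\le\frac34\|\beta_j\|+C$, and so $\|\beta_j\|,\|h_j\|\le C$. Next,
$$
1\le\|\pi_{j-1}\|\|Q^*h_j\|\le C(C_\eta\|h_j\|_1+\eta),
$$
which gives $\|\beta_{j-1}\|_1=\|h_j\|_1\ge c$.

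*Contraction.* Let $\langle u,\beta_{j-1}\rangle=0$ and $u'=T_ju$, so that $\langle u',\beta_j\rangle=0$. Set
$$
D=\langle|u|,\beta_{j-1}\rangle=\langle Q|u|,h_j\rangle,\qquad D'=\langle|u'|,\beta_j\rangle=\langle|Qu|,h_j\rangle\le D.
$$
By (10), $\|u\|_1\le C(C_\eta D+\eta\|u\|)$. With (11), this yields $\|u'\|\le\frac34\|u\|+C_1D$ for a constant $C_1$. If $\|u\|>8C_1D$, then $\|u'\|\le\frac78\|u\|$.

Suppose instead that $\|u\|\le8C_1D$. The positive and negative parts of $u$ satisfy $\langle Qu^\pm,h_j\rangle=D/2$, so (9) gives $\|u^\pm\|_1\ge cD$. Therefore
$$
C_\eta(D-D')\ge\langle Q_\eta|u|-|Q_\eta u|,h_j\rangle\ge2\min_\pm\|u^\pm\|_1\|h_j\|_1-2\eta\|u\|\|h_j\|.
$$
For small $\eta$, this gives $D'\le(1-\gamma)D$ with a constant $\gamma>0$.

In both cases, the quantity $D+(\gamma/C_1)\|u\|$ decreases by at least $\gamma\|u\|/(8C_1)$ in one step. It is comparable to $\|u\|$, so it decays geometrically. Applying this to $u-\langle u,\beta_i\rangle\pi_i$ proves the last claim. $\square$

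Theorem 3.3 is the case $s=0$, $j=t$ of the next result.

**Proposition B.5.** *Under Assumptions 3.1 and 3.2, for all $L\ge1$ and $0\le s\le i\le j\le t$,*
$$
v_j\in C^L(\mathcal F_j+L^{-cL}\mathbb B),\qquad T_{j,i}^*\mathcal E\subset C^L(\mathcal G_i+L^{-cL}\mathbb B).
$$

*Proof.* The claim for $v_s=1$ is immediate. Put $w_r=M_{s+r+1}\beta_{s+r+1}$ for the forward product and $w_r=\pi_{j-r}$ for the backward product. In both cases $U_r^*w_r=w_{r-1}$. Lemma B.4 gives $\|w_r\|\le C$, $\langle w_r,1\rangle\ge c$, and
$$
\|U_{r'}\cdots U_{r+1}u\|\le C\rho^{r'-r}\|u\|\quad\text{if }r'>r\text{ and }\langle u,w_r\rangle=0.
$$
In the forward case, this follows from $U_{r'}\cdots U_{r+1}=QT_{s+r',s+r+1}M_{s+r+1}$. In the backward case, it follows by taking adjoints.

Define the projection
$$
\Pi_ru=u-\frac{\langle u,w_r\rangle}{\langle1,w_r\rangle}\,1 .
$$
It has norm at most $C$ and range orthogonal to $w_r$. By (8), it maps $\mathcal D_{r,k}$ into $C\mathcal D_{r,k}$.

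For a block length $b$, put $V_a=U_{ab}\cdots U_{(a-1)b+1}$ and $A_a=V_a\Pi_{(a-1)b}$. Choose the constant $b$ so that $\|A_a\|\le1/4$. By (8), Lemma B.3 applies to every consecutive run of the $A_a$, with the ladder $(\mathcal D_{ab,(k+1)b})_{a,k}$, a constant $R$, and $K=RK_0$.

Take $u\in\mathcal D_{0,0}$. Since $\langle U_r\cdots U_1u,w_r\rangle=\langle u,w_0\rangle$, induction gives
$$
V_{a'}\cdots V_1u=A_{a'}\cdots A_1u+\sum_{a=1}^{a'}\frac{\langle u,w_0\rangle}{\langle1,w_{(a-1)b}\rangle}\,A_{a'}\cdots A_{a+1}V_a1 .
$$
The scalars are bounded by $C$, and $V_a1\in\kappa^b(\mathcal D_{ab,b}\cap\mathbb B)$.

Apply Lemma B.3 to each term, with $\ell=\lfloor(L-1)/b\rfloor-2$ and $\epsilon=\ell^{-1/3}/8$, assuming $\ell\ge1$. By Lemma B.2, $B_K(\epsilon)\le C\ell^{2/3}$, so $\epsilon^{-B_K(\epsilon)}\le C^\ell$. The factors $(3/4)^{a'-a}$ have a bounded sum. Taking $a'=\lfloor N/b\rfloor$ and applying the remaining fewer than $b$ operators by (8), we obtain
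$$
U_N\cdots U_1u\in C^\ell\big(\mathcal D_{N,L-1}+\ell^{-\ell/3}\mathbb B\big).
$$
Both claims follow. If $\ell<1$, then $L$ is bounded by a constant, and the claims follow from $\|T_{j,i}\|\le C$. $\square$

### B.3 Analysis of Algorithm 1

The next result is deterministic and does not use Assumptions 3.1 and 3.2. Both of our moment estimators have $\hat\mu^0(\emptyset)=1$, so $y_s=1$.

**Proposition B.6.** *Let $\Gamma\ge W$. Suppose that, throughout the window,*

1. *$\lambda_j\ge1/\Gamma$ and $1/\Gamma\le\langle v_j,1\rangle\le\Gamma$;*
2. *$v_j\in\Gamma\mathcal F_j+\delta\mathbb B$, and $T_{j,i}^*\mathcal E\subset\Gamma\mathcal G_i+\delta\mathbb B$ for $i\le j$;*
3. *$\|\hat\mu(I)-\mu(I)\|\le\delta$ whenever $|I|\le2L+1$.*

*Then $\|\hat m_t-m_t^W\|\le200\,\Gamma^7\delta$.*

*Proof.* The error is at most $2$, so assume $\Gamma^7\delta\le1/100$. For any coefficients, let $\bar c_j$ and $\bar y_j$ denote $c_j$ and $y_j$ divided by $\lambda_{s+1}\cdots\lambda_j$. Put
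$$
\hat v_j=\sum_I\bar c_j(I)S_I1,\qquad e_j=\hat v_j-T_j\hat v_{j-1}.
$$
Let $r_{j,J}$ be the vector inside the norm in (3), after the same division. Conditions 1 and 3 give
$$
\Big\|r_{j,J}-\int\Phi\,S_Je_j\,dP\Big\|\le\delta\big(\|\bar c_j\|_1+\Gamma\|\bar c_{j-1}\|_1\big).\tag{12}
$$

*A solution exists.* By condition 2, we can choose $\|\bar c_j\|_1\le\Gamma$ with $\|\hat v_j-v_j\|\le\delta$, keeping $c_s(\emptyset)=1$. Then $\bar y_j\ge1/\Gamma-\delta-\Gamma\delta\ge1/(2\Gamma)$, which gives (2). Also $\|e_j\|\le2\Gamma\delta$, so (12) gives $\|r_{j,J}\|\le6\Gamma^2\delta$. This implies (3).

*Every solution is accurate.* Take any solution and let $Y=\max_j\bar y_j$. By (2), $\|\bar c_j\|_1\le2\Gamma^2Y$, and hence $\|e_i\|\le4\Gamma^3Y$. By (3) and (12),
$$
|\langle e_i,h\rangle|\le16\Gamma^3\delta Y\qquad(h\in\mathcal G_i).
$$
The second part of condition 2 now gives $|\langle T_{j,i}e_i,f\rangle|\le20\Gamma^4\delta Y$ for all $f\in\mathcal E$. Since $\hat v_j-v_j=\sum_{i=s+1}^jT_{j,i}e_i$ and $W\le\Gamma$, condition 3 yields
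$$
\Big\|\sum_I\bar c_j(I)\hat\mu(I)-\int\Phi\,v_j\,dP\Big\|\le22\Gamma^5\delta Y.\tag{13}
$$
The first coordinate gives $Y\le\Gamma+22\Gamma^5\delta Y$, so $Y\le2\Gamma$. The right side of (13) is therefore at most $44\Gamma^6\delta$, and $\bar y_t\ge1/(2\Gamma)$.

Finally, $m_t^W=\int\phi\,v_t\,dP/\langle v_t,1\rangle$ has norm at most one. Taking the ratio gives an error of at most $2\cdot44\Gamma^6\delta\cdot2\Gamma$. Projection onto the unit ball does not increase it. $\square$

### B.4 Proof of Theorems 3.4 and 3.6

**Lemma B.7.** *Suppose Assumption 3.1, and let $k\le\log n$ and $n\ge C$. Let $\xi_i$ be a fixed Hilbert-valued function of $(X_l,Z_l)_{l=i-k}^i$, with $\|\xi_i\|\le H$ and $\mathbb E\|\xi_i\|^2\le\sigma^2$. With probability at least $1-n^{-2}$, the average of $\xi_{k+1},\dots,\xi_n$ is within $C(\log n)^2(H/n+\sigma/\sqrt n)$ of its mean.*

*Proof.* Lemma B.4 with $g_j=1$ gives
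$$
\|Q^{r+1}-1\otimes1\|_{\rm HS}\le\|Q\|_{\rm HS}\|Q^r-1\otimes1\|\le C\rho^r .
$$
By the Markov property, the joint law of a past and a future separated by $r\ge1$ steps is therefore within $C\rho^r$, in total variation, of the product of their laws.

We use blocking as in Yu (1994). Split the indices into residue classes modulo $\lceil C'\log n\rceil$, for a large constant $C'$. Decoupling one term at a time shows that the terms in a class are within $n^{-4}$ of an i.i.d. sample in total variation. Apply Proposition B.1 with $\eta=n^{-4}$ to each class, and take a union bound. $\square$

*Proof of Theorem 3.4.* We check the conditions of Proposition B.6, for large $C_0$ and $n$.

Lemma B.4 with terminal time $j$ gives $\langle v_j,1\rangle=\|\beta_s\|_1\in[c,C]$, which proves condition 1. Since $C^L\le\Gamma$ and $L^{-cL}\le n^{-1/2}$, Proposition B.5 gives condition 2.

Telescoping the product in (1) bounds its bias by $\sqrt2\,|I|\Delta$. Apply Lemma B.7 with $H=\sigma=\sqrt2$ to each of the $n^{o(1)}$ sets. Condition 3 then holds with probability at least $1-1/n$, and
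$$
\mathbb E\|\hat m_t-m_t^W\|\le200\,\Gamma^8(n^{-1/2}+\Delta)+2/n .
$$
If $s=0$, then $m_t^W=m_t$. Otherwise, Lemma B.4 gives $\|v_t-\langle v_t,1\rangle\pi_t\|\le C\rho^W$, so $\|m_t^W-m_t\|\le C\rho^W\le C/n$. Since $\Gamma\le e^{C\omega_n}$, the theorem follows. $\square$

*Proof of Theorem 3.6.* Only condition 3 needs a new argument. Constants may now also depend on $\alpha,d,G,\psi$. The Hölder condition and the vanishing moments of $\psi$ give
$$
\big|\mathbb E[\psi_r(x-X_i)|Z_i]\big|\le C2^{-\alpha r},\qquad\mathbb E[\psi_r(x-X_i)^2|Z_i]\le C2^{dr},\qquad|\psi_r|\le C2^{dr}.
$$
The conditional means sum over $r\ge0$ to $g(x|Z_i)$. Given the states, the factors of each product in (4) are independent. Write $|\mathbf r|=r_1+\dots+r_k$. The bias of $\hat\mu(I)$ and the quantities $\sigma,H$ of Lemma B.7 are then bounded, respectively, by
$$
C^{k+1}\sum_{|\mathbf r|>\bar r}2^{-\alpha|\mathbf r|},\qquad C^{k+1}\sum_{|\mathbf r|\le\bar r}2^{d|\mathbf r|/2},\qquad C^{k+1}\sum_{|\mathbf r|\le\bar r}2^{d|\mathbf r|}.
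$$
Put $\gamma=1/\log\log n$, which is less than $\alpha$ for large $n$. We have $\sum_{\mathbf r}2^{-\gamma|\mathbf r|}\le(C/\gamma)^k$ and $2^{\gamma\bar r}\le e^{\omega_n}$. For $k\le2L+1$, the three bounds are thus at most $\Xi2^{-\alpha\bar r}$, $\Xi2^{d\bar r/2}$ and $\Xi2^{d\bar r}$, where
$$
\Xi=(C/\gamma)^{2L+2}e^{\omega_n}=\exp\big(O(\omega_n\log\log\log n)\big).
$$
By Lemma B.7, with probability at least $1-1/n$, every moment error is at most $C(\log n)^2\,\Xi\,n^{-\alpha/(2\alpha+d)}$. This is at most $\delta$ for large $n$, and the rest of the proof is unchanged. $\square$

### B.5 Proof of Theorem 3.5

Constants in this proof may depend on the model. By stationarity, we may take $s=0$ and $t\le W$, so that $v_j=\pi_j$. We show that the conditions of Proposition B.6 hold for all such $t$ with probability tending to one.

*Condition 1.* For $a\le a'$, define
$$
\Xi_{a,a'}=\langle T_{a',a}1,1\rangle=\frac{p(\tilde x_{a+1:a'})}{p(\tilde x_{a+1:a'}\,|\,\tilde x_{1:a})},\qquad\text{so that}\quad\mathbb E\,\Xi_{a,a'}\le1 .
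$$
We have $0\le\log(1/\lambda_j)\le\log(G(\tilde x_j)/p(\tilde x_j))+\log^+\Xi_{j-1,j}$. The family $\log(1/\lambda_j)$ is therefore uniformly integrable, and
$$
\max_{j\le W}\log(1/\lambda_j)=o_p(\log n).\tag{14}
$$
Since $\langle v_j,1\rangle=1$, this gives condition 1.

*Condition 2.* We first show that
$$
\sup_i\mathbb E\log^+\|T_{i+b,i}\|=o(b)\qquad(b\to\infty).\tag{15}
$$
Fix $\eta\in(0,1)$. By compactness, there is a finite-rank operator $F$ with $\|Q-F\|\le\eta$ whose kernel is bounded by some $H\ge1$. By positivity, for $a<a'$,
$$
\|FM_{a'}Q\cdots QM_{a+1}F\|\le H^2\,\Xi_{a,a'}.
$$
Expand each $Q$ in $T_{i+b,i}$ as $F+(Q-F)$, and group the terms by the first and last occurrence of $F$. This gives
$$
\|T_{i+b,i}\|\le\frac{H^2}\eta\Big(1+\sum_{i\le a\le a'<i+b}\Xi_{a,a'}\Big)\prod_{l=i+1}^{i+b}\max(1,\eta/\lambda_l).
$$
By Jensen's inequality,
$$
\mathbb E\log^+\|T_{i+b,i}\|\le\log\frac{H^2(1+b^2)}\eta+b\,\sup_l\mathbb E\log^+(\eta/\lambda_l).
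$$
The last supremum tends to zero with $\eta$, by uniform integrability. This proves (15).

Cut $\{1,\dots,W\}$ into consecutive blocks of length $b$. For the $a$-th complete block $\{i+1,\dots,i+b\}$, the forward and backward block products are $V_a=QT_{i+b,i+1}M_{i+1}$ and $V_a'=T_{i+b,i}^*$. Define
$$
\nu_a=\max\Big(1,\ 4\|V_a\|,\ 4\|V_a'\|,\ R^{-1}\prod_{l=i+1}^{i+b}\lambda_l^{-1}\Big).
$$
Given $\gamma>0$, use (15) and uniform integrability to choose $b$, and then $R\ge1$, so that $\mathbb E\log\nu_a\le\gamma b$ for all $a$. By Markov's inequality, for large $n$, we have $\prod_a\nu_a\le n^{\zeta/4}$ with probability at least $1-5C_0\gamma/\zeta$.

Every forward or backward product consists of consecutive complete blocks and fewer than $b$ further factors at each end. By (14), these further factors and the final $M_j$ cost $n^{o_p(1)}$, uniformly over all the products. By (8), the complete blocks divided by $\nu_a$ satisfy Lemma B.3 with $K=RK_0$, where each level of the ladder represents $b$ indices.

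Take $\ell=\lceil\chi'\log n\rceil$, with $\chi'>0$ so small that $(\ell+3)b\le L$ and $(8R)^\ell\le n^{\zeta/4}$ for large $n$. Then fix $\epsilon\le1/8$ so small that $(4\epsilon)^\ell\le n^{-1/2}$. By Lemma B.2, $\epsilon^{-B_K(\epsilon)}$ is a finite constant.

Lemma B.3 now gives the inclusions of condition 2 with coefficient $n^{\zeta/2+o_p(1)}$ and remainder $n^{-1/2+\zeta/4+o_p(1)}$. The probability that condition 2 fails thus has upper limit at most $5C_0\gamma/\zeta$. The condition does not involve $\gamma$, so this probability tends to zero.

*Condition 3.* Condition on the test sequence. At lag $r>k$, the centred summands of (1) have expected inner product at most $2\|Q^{r-k}-1\otimes1\|$ in absolute value. These norms are summable, so $\mathbb E\|\hat\mu(I)-\mu(I)\|^2\le C(k+1)/n$. Chebyshev's inequality and a union bound over the $O(n^\zeta)$ sets give a failure probability of $O(n^{-\zeta}\log n)$. $\square$

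### B.6 Proof of the Lower Bounds

We use Le Cam's inequality in the following form. If two laws of the data are at total variation distance $v$ and their targets are at distance $D$, then every estimator has expected error at least $(1-v)D/2$ under one of them. Either law may be a mixture of models with a common target.

*Proof of Theorem 4.1.* The null model is $q=1$. To construct the alternative, put
$$
k=\lfloor\omega_n/3\rfloor,\qquad\eta=\frac{2^{-k/2}}{4\sqrt n},\qquad\gamma=\eta^{1/(k+1)}.
$$

*A finite chain.* Consider states $\sigma=(\sigma_1,\dots,\sigma_{k+1})\in\{\pm1\}^{k+1}$, and write $y=\sigma_{k+1}$. With respect to the uniform law, define
$$
q_1(\sigma,\sigma')=1+\gamma\,y\,\sigma_1'+\gamma(1+y)\sum_{i=1}^k\sigma_i\sigma_{i+1}' .
$$
This function averages to one in each argument. Since $\gamma\le(\log n)^{-3/2+o(1)}$, we have $|q_1-1|\le(2k+1)\gamma\le1/2$ for large $n$.

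Let $D_N$ be the density of the last coordinates $Y_{1:N}$ with respect to independent uniform signs. Expand the product of the transition densities and average over the other coordinates. Give the term $\gamma y\sigma_1'$ type $0$, and the $i$-th term of the sum type $i$. A product survives the averaging only if its nonconstant terms form runs of consecutive transitions with types $0,1,\dots,k$. A run starting at time $a$ contributes
$$
F_a=\eta\,y_a\,y_{a+k+1}\prod_{i=1}^k(1+y_{a+i}).
$$
Hence $D_N=1$ for $N\le k+1$, and afterwards $D_N=D_{N-1}+F_{N-k-1}D_{N-k-1}$.

Put $\xi_N=D_N/D_{N-1}-1$. We have $|F_a|\le2^k\eta$ and $(1-2^{k+1}\eta)^{-k}\le2$ for large $n$, so induction gives $|\xi_N|\le2|F_{N-k-1}|\le1/2$. Under the null model, $\xi_N$ has mean zero because it is odd in $y_N$, and $\mathbb EF_a^2=2^k\eta^2$. Using $-\log(1+\xi)\le-\xi+\xi^2$ for $|\xi|\le1/2$, we bound the Kullback–Leibler divergence by
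$$
-\mathbb E\log D_n\le4n2^k\eta^2=1/4 .
$$
By Pinsker's inequality, the two laws of $Y_{1:n}$ are within $1/\sqrt8$ in total variation.

*Hiding the other coordinates.* Divide $[0,1]$ into $2^kH$ equal cells. Label the cells by $\{\pm1\}^k$ uniformly at random, using each label $H$ times. Let $\sigma(z)$ consist of the label of $u$ followed by $y$, where $z=(y,u)$. For each labelling, $q(z,z')=q_1(\sigma(z),\sigma(z'))$ belongs to $\mathcal Q$.

Given the path of the finite chain, the $n$ training cells are distinct with probability at least $1-n^2/H$. On this event, after averaging over the labelling, they form a uniform sample without replacement. So, up to total variation $2n^2/H$, the $u$-coordinates are i.i.d. uniform and independent of $Y_{1:n}$. The observations are generated from the states in the same way under both hypotheses. For large $H$, the mixture law of the training data is therefore within $1/2$ of the null law.

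*Separation.* Take $t=k+2$ and $\tilde x_j=1$ for all $j$. Under the null model, the posterior makes $Y_1,\dots,Y_t$ independent with mean $1/2$. Under every labelling of the alternative, this posterior is reweighted by $D_t=1+F_1$. With $h=\eta(3/2)^k$, the alternative has
$$
m_t-\frac12=\frac{1/2+h/2}{1+h/4}-\frac12=\frac{3h}{8+2h},\qquad h=\frac{(9/8)^{k/2}}{4\sqrt n}.
$$
Le Cam's inequality proves the first statement.

For the second, use $k=1$ and $q_1=1+\frac12\sigma_1y'$. The signs $Y_i$ are then i.i.d. uniform, so the mixture is within $2n^2/H$ of the null law. The function $\mathbb E[\phi(Z_2)|Z_1=\cdot\,]$ has $L^2(P)$ norm $1/2$ under every labelling and norm $0$ under the null model. Apply Le Cam's inequality to the estimation of this norm, and let $H\to\infty$. $\square$

*Proof of Proposition 4.2.* Let $P(\{1\})=\eta$. Compare $Q=1\otimes1$ with $Q=\frac12(\mathrm{Id}+1\otimes1)$. Both have $q\ge1/2$, and their squared Hilbert–Schmidt norms are $1$ and $5/4$. Under either model, all training states are $0$ with probability at least $1-n\eta$. The laws of the data are thus within $n\eta$ in total variation.

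Take $\tilde x_j=1$ for all $j$. A Bayes update maps a prior probability $r$ of state $1$ to $4r/(1+3r)$. In the first model, $m_t\le4\eta$. In the second, the next prior is at least $m_t/2$, so $m_{t+1}\ge4m_t/(2+3m_t)$ and $\liminf_tm_t\ge2/3$. Apply Le Cam's inequality, and let $t\to\infty$ and then $\eta\to0$. $\square$

*Optimality of the exponent in Theorem 3.6.* Take i.i.d. uniform states in $\{0,1\}$, with $\phi(z)=z$, $t=1$ and $\tilde x_1=0$. Let $g(\cdot|0)$ be the standard Gaussian density. Let $g(\cdot|1)$ be either this density or its perturbation by $ch^\alpha b(\cdot/h)$, where $h=n^{-1/(2\alpha+d)}$ and $b$ is smooth and compactly supported, with $\int b=0$ and $b(0)=1$.

The Kullback–Leibler divergence between the training laws is $O(c^2nh^{2\alpha+d})=O(c^2)$, while the two values of $m_1$ differ by order $ch^\alpha$. For small $c$, Le Cam's inequality gives a lower bound of order $n^{-\alpha/(2\alpha+d)}$. $\square$
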